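# Predictive Inference of Individual Treatment Effects When Potential Outcomes Cannot Be Predicted

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free intervals for individual treatment effects (ITEs) are calibrated on the residuals of a fitted outcome model. They therefore pay for everything that model fails to learn, including baseline variation that cancels from the treatment effect. We show that this cost can be avoided, and we determine how far. We introduce *higher-order meta-learners*, which calibrate against the mean of a nuisance learner without needing an accurate estimate of that mean. They have finite-sample coverage for every distribution with a known propensity score.

We then find the exact optimal radius of a valid interval in the Gaussian linear model with $d=n^{\kappa+o(1)}$ covariates. For $\kappa>1$ the fitted covariates are useless for predicting either potential outcome, yet they shorten ITE intervals up to $\kappa=3/2$, and no further. The optimal radius is a step function of $\kappa$ with infinitely many jumps, all located in $\{3/2,5/4,7/6,\dots\}$. On each step it equals the value of a moment problem and is attained by our procedure. The improvement over plug-in methods is unbounded as the noise vanishes.

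## 1 Introduction

Treatment effects are often much simpler than the outcomes they act on. A patient's prognosis may depend on thousands of measurements while the benefit of a drug depends on a few. Meta-learners for the conditional average treatment effect (CATE) exploit this: they can estimate a simple effect accurately even when the baseline outcome is hard to learn [3, 4].

It is natural to hope for the same in predictive inference. Lei and Candès [2] obtain distribution-free ITE intervals by first predicting the potential outcomes. Alaa, Ahmad and van der Laan [1] argue for working directly with the effect. They apply conformal prediction to pseudo-outcomes, and prove that the resulting scores dominate the unobserved ITE scores in monotone convex order. However, a pseudo-outcome still contains the residual of the fitted outcome model. If that model is poor, the interval is wide however simple the effect may be.

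***Can a valid ITE interval be short when the potential outcomes cannot be predicted?*** There are two obstacles.

**(1) Calibration without an accurate model.** A short interval does not require the baseline at the test point. It requires evidence that both potential outcomes are close to *some* common function of the covariates. We must obtain this evidence without learning the function and without assuming a model.

**(2) Indistinguishable populations.** A valid interval must cover the ITE in every population that the sample cannot distinguish from the true one. In high dimensions this class is larger than the usual identified set, and we must determine it.

**Contributions.** For **(1)**, we apply convex dominance, and a generalization of it, to polynomial test functions. A polynomial in the mean of a learner has an unbiased estimate made of products of independent fits. This gives a model-agnostic procedure with finite-sample coverage (Theorem 1). It can perform as though the mean were known even when the variance of the averaged fit diverges (Theorem 2).

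For **(2)**, we show that in the Gaussian linear model the data reveal only finitely many conditional moments of the baseline, their number being set by $\log d/\log n$. The two results meet, giving the optimal radius over all valid procedures with its exact constant (Theorems 3 and 4). Appendix B discusses earlier work.

## 2 Predictive Inference with Unlearnable Nuisances

### 2.1 Problem setup

The units $(X_j,W_j,Y_j(0),Y_j(1))$, $j\le n+1$, are i.i.d., with $(Y(0),Y(1))\perp W\mid X$. We observe $(X_j,W_j,Y_j)$ for $j\le n$, where $Y=Y(W)$. The propensity score $\pi(x)\in[\eta,1-\eta]$ is known, and $\eta>0$ is fixed. If it is unknown and unrestricted, informative intervals do not exist [5].

A possibly randomized procedure $\widehat C$ is **valid** if
$$\mathbb P\big(Y_{n+1}(1)-Y_{n+1}(0)\in\widehat C(X_{n+1})\big)\ge1-\alpha$$
for every such distribution. Nothing is assumed about the covariates, the outcomes, or the dependence between $Y(0)$ and $Y(1)$.

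Let $\widehat\tau$ be any CATE model fitted on a separate fold, on which we condition. Put
$$R(w)=Y(w)-w\widehat\tau(X),\qquad R=R(W),\qquad \omega=\frac W{\pi(X)}+\frac{1-W}{1-\pi(X)}.$$
Then $R(1)-R(0)$ is the error of $\widehat\tau(X)$ as a prediction of the ITE, and
$$\mathbb E[\omega F(X,R)]=\mathbb E F(X,R(0))+\mathbb EF(X,R(1)).\tag{1}$$

### 2.2 Convex dominance

Take $\pi=1/2$ and any baseline function $h$. The doubly robust (DR) learner with outcome models $h$ and $h+\widehat\tau$ has conformity score $2|R-h(X)|$. Theorem 2 of [1] gives
$$\mathbb E\,v(|R(1)-R(0)|)\le\mathbb E\,v(2|R-h(X)|)\tag{2}$$
for every nondecreasing convex $v$. Our starting point is that the left side does not involve $h$. We may therefore use an $h$ that we cannot evaluate, provided we can bound the right side.

### 2.3 A benchmark for efficiency

We require validity everywhere, and measure efficiency in the model
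$$X\sim N(0,I_d),\qquad Y(w)=b\,u^\top X+w\tau(X)+\sigma\varepsilon_w,\qquad d=n^{\kappa+o(1)}.\tag{3}$$
Here $u$ is an unknown unit vector. Each $\varepsilon_w$ is standard normal and independent of $X$. The numbers $b,\sigma>0$ and $\kappa\in[0,\infty)$ are fixed, and $\pi,\tau$ do not depend on $u$. Write $s^2=b^2+\sigma^2$, and let $z_q$ be the standard normal $q$-quantile.

A radius $r$ is **attainable** if some sequence of valid procedures satisfies
$$\inf_u\mathbb P_u\big(\widehat C(X_{n+1})\subset[\tau(X_{n+1})-r,\ \tau(X_{n+1})+r]\big)\to1.$$
The **optimal radius** $r^*$ is the infimum of the attainable radii. Competing procedures may know $b$, $\sigma$ and $\tau$. Ours needs only a consistent estimate of $\tau$.

### 2.4 The plug-in barrier

**Proposition 1.** *In model (3), let $d/n\to\infty$. Let $Z=aY_{n+1}+c$ or $Z=aY_{n+1}(w)+c$, where $a,c$ are functions of the data and $(X_{n+1},W_{n+1})$, and $|a|\ge a_0>0$. Suppose a set computed from the data and $X_{n+1}$ covers $Z$ with probability at least $1-\alpha$ for every $u$. If its length is at most $L$ with probability tending to one uniformly in $u$, then $L\ge2a_0sz_{1-\alpha/2}$.*

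This applies to intervals for potential outcomes. It also applies to the X-, IPW- and DR-learners of [1] with any nuisance estimates, since their intervals cover pseudo-outcomes. All of these have length of order $s$, however small $\sigma$ is.

## 3 Higher-Order Meta-learners

### 3.1 Polynomial certificates

Throughout, $k\ge0$ is even.

**Definition 1 (Certificate).** A function $g(t,y)=\sum_{i=0}^kf_i(y)t^i$ is a degree-$k$ certificate for the radius $r$ if
$$g(t,y_0)+g(t,y_1)\ge\mathbf 1\{|y_1-y_0|>r\}\quad\text{for all }t,y_0,y_1,$$
and $\|g\|:=\max_i\sup_y|f_i(y)|\big/\big\{\binom ki(1+|y|)^{k-i}\big\}<\infty$.

Taking $y_0=y_1$ shows that $g\ge0$. Hence $\min(1,g)$ satisfies the same inequality, and (1) gives, for every $h$,
$$\mathbb P(|R(1)-R(0)|>r)\le\mathbb E\big[\omega\min\{1,g(h(X),R)\}\big].\tag{4}$$
For $k\ge2$, convexity shows that $g(t,y)=\frac12\{2(y-t)/r\}^k$ is a certificate. This **power certificate** is the combination of (2) with Markov's inequality.

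### 3.2 Calibration against the mean of a learner

Let $H_1,\dots,H_B:\mathcal X\to[-A,A]$ be i.i.d. random functions, with $B\ge k$ even. They may be the clipped outputs of any learner on $B$ disjoint folds of equal size. Their mean $h(x)=\mathbb EH_1(x)$ is unknown.

Take an independent calibration sample of size $m$. Set $U_{0,j}=1$ and
$$U_{i,j}=\binom Bi^{-1}\sum_{a_1<\dots<a_i}H_{a_1}(X_j)\cdots H_{a_i}(X_j),\qquad \widehat\alpha(g)=\frac1m\sum_{j=1}^m\omega_j\sum_{i=0}^kf_i(R_j)U_{i,j}.$$
Given the calibration sample, $\widehat\alpha(g)$ is unbiased for
$$\bar\alpha(g)=\frac1m\sum_j\omega_jg(h(X_j),R_j).$$
Its error is governed by the matrix $\Gamma_{jj'}=\operatorname{Cov}(H_1(X_j),H_1(X_{j'}))$, with the calibration points held fixed.

For a vector or matrix, let $\|\cdot\|_k$ be the $k$-th root of the *average* $k$-th absolute power of its entries. Thus $\|R\|_k$ and $\|h\|_k$ are computed over the calibration points. With $D_a=H_{2a}-H_{2a-1}$, define
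$$\widehat\Gamma_{jj'}=\frac1B\sum_{a=1}^{B/2}D_a(X_j)D_a(X_{j'}),\qquad \xi=4A^2\sqrt{\frac{\log(2m^2/\delta)}B},\qquad \widehat\lambda^2=\frac kB\big(\|\widehat\Gamma\|_k+\xi\big),$$
$$\bar U=\frac1m\sum_jU_{k,j},\qquad \widehat S=1+\|R\|_k+(2\bar U_+)^{1/k}+\frac{5k\widehat\lambda}{\sqrt\delta},$$
$$\operatorname{err}(g)=\frac1\eta\sqrt{\frac J\delta}\Big(m^{-1/2}+k\|g\|\widehat\lambda\widehat S^{k-1}\Big).$$
When $k=0$, no learner is used and the last term is omitted.

> **Algorithm 1: Higher-order meta-learner**
>
> **Input:** $\widehat\tau$; fits $H_1,\dots,H_B$; a calibration sample; a list of $J$ pairs $(r,g)$, where $g$ is a degree-$k$ certificate for $r$; and $\delta\in(0,\alpha/4)$.
>
> 1. Accept each pair with $\widehat\alpha(g)+\operatorname{err}(g)\le\alpha-4\delta$.
> 2. Let $\widehat r$ be the smallest accepted radius, or $\infty$ if there is none.
> 3. **Return** $\widehat C(x)=[\widehat\tau(x)-\widehat r,\ \widehat\tau(x)+\widehat r]$.

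For asymptotic results we use the following defaults. Consider the pairs with $r$ rational and $g$ either a power certificate or a certificate whose coefficients are right-continuous step functions with finitely many rational breakpoints and rational values. Fix an enumeration of this countable set. Use its first $J=\lfloor\log n\rfloor$ members, with $\delta=\alpha/(5\log n)$ and $m\asymp n$.

## 4 Validity and Optimality: A Moment-Matching Framework

We begin with validity and with a general efficiency statement. The proofs are in Appendix A.

**Theorem 1.** *Algorithm 1 is valid for every CATE model, nuisance learner and sample size.*

**Theorem 2.** *Let $k\ge2$, and allow the distribution to vary with $n$.*

*(i) Suppose that $\|R\|_k+\|h\|_k=O_P(1)$ and that $\|\Gamma\|_k/B+A^2/B^{3/2}=O_P(n^{-\epsilon})$ for some $\epsilon>0$. Then, for each fixed certificate,*
$$\widehat\alpha(g)+\operatorname{err}(g)=\bar\alpha(g)+o_P(1).$$

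*(ii) Let $\Psi(X)\in\mathbb R^d$ be features with $\mathbb E\Psi\Psi^\top=I$. Suppose that each moment of $R(0)$, $R(1)$ and $v^\top\Psi(X)$ is bounded uniformly over $n$ and unit vectors $v$. Let $d\le n^{1+1/k-3\epsilon}$, where $0<\epsilon\le1/4$. From $B\asymp n$ separate observations form*
$$H_a(x)=\Psi(x)^\top\Psi(X_a)R_a,\quad\text{clipped to }[-A,A],\qquad A=\sqrt d\,n^\epsilon.$$
*Then the conditions of (i) hold. Moreover $h-h^*\to0$ in every $L^q$, $q<\infty$, where $h^*=\Psi^\top\mathbb E[\Psi R]$ is the best linear predictor of $R$. In particular,*
$$\widehat r\le2\Big(\frac1{2\alpha}\sum_{w=0}^1\mathbb E\{R(w)-h^*(X)\}^k\Big)^{1/k}+o_P(1).$$

Part (ii) assumes neither linearity nor Gaussianity. To see why it holds, note that the averaged fit has variance $\Gamma_{jj}/B$, typically of order $d/n$. The diagonal is only a fraction $1/m$ of the matrix $\Gamma$, so its contribution to $\|\Gamma\|_k/B$ is of order $d/n^{1+1/k}$.

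We now show that this is best possible. Let $T^\circ\sim N(0,b^2)$ and $R^\circ=T^\circ+\sigma\varepsilon$, with $\varepsilon$ an independent standard normal. This is the joint law of the baseline and the control outcome in (3).

**Definition 2 (Moment radius).** Let $\mathcal M_k$ be the set of laws $Q$ of $(T,R_0,R_1)$ such that, for $w=0,1$, we have $R_w\sim N(0,s^2)$ and, for almost every $y$,
$$\mathbb E_Q[T^i\mid R_w=y]=\mathbb E[(T^\circ)^i\mid R^\circ=y]\quad(i<k),$$
$$\mathbb E_Q[T^k\mid R_w=y]\le\mathbb E[(T^\circ)^k\mid R^\circ=y].$$
Let $\mathcal M_\infty$ be the set of laws under which both $(T,R_w)$ are distributed as $(T^\circ,R^\circ)$. For $k\le\infty$, put
$$r_k(\alpha)=\inf\Big\{r:\sup_{Q\in\mathcal M_k}Q(|R_1-R_0|>r)\le\alpha\Big\}.$$

Thus $r_\infty$ is the radius needed by an oracle who knows the observed-data distribution, and $r_0$ is the radius that ignores the baseline. Each $r_k$ is monotone in $\alpha$, so it equals its left limit $r_k(\alpha-)$ outside a countable set.

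**Theorem 3.** *Consider model (3), and read $1/0$ as $\infty$.*

*(i) If $\kappa<1+1/k$, Algorithm 1 attains every $r>r_k(\alpha-)$. It suffices that $\widehat\tau-\tau$ be bounded by a constant and tend to zero in $L^2$, in probability, uniformly in $u$.*

*(ii) If $\kappa>1+1/(k+2)$, no $r<r_k(\alpha)$ is attainable. For every $\kappa$, no $r<r_\infty(\alpha)$ is attainable.*

*Consequently, for all $\alpha$ outside a countable set,*
$$r^*=\begin{cases}r_\infty(\alpha),&\kappa\le1,\\[2pt] r_k(\alpha),&1+\frac1{k+2}<\kappa<1+\frac1k,\quad k=2,4,6,\dots,\\[2pt] r_0(\alpha),&\kappa>\frac32.\end{cases}$$

*(iii) Let $\kappa>3/2$. If a valid set, of any shape or location, has length at most $L$ with probability tending to one uniformly in $u$, then $L\ge4sz_{1-\alpha/2}$.*

The first case includes every proportional regime. When $d=1000n$, for example, the optimal ITE radius is asymptotically the same as if $u$ were known.

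**Key limitations.** Exact optimality is proved only in model (3). Theorem 2(ii) needs whitened features, although validity does not. At the critical exponents we only locate $r^*$ between the adjacent steps. The constants in $\operatorname{err}(g)$ are conservative, and we make no claim about performance in small samples.

## 5 Explicit Values

**Theorem 4.**

*(i) $r_0=2sz_{1-\alpha/4}$ and $r_\infty=2\sigma z_{1-\alpha/4}$.*

*(ii) $r_k>r_\infty$ for every finite $k$, and $r_k\downarrow r_\infty$. Hence the sequence has infinitely many strict decreases.*

*(iii) $r_2\le2\sigma/\sqrt\alpha$. For $\alpha<1/3$, $r_4\le2\sigma\big(1+\sqrt{2/\alpha-2}\big)^{1/2}$. In both bounds, the ratio of the two sides tends to one as $b/\sigma\to\infty$.*

| Dimension | Optimal radius | Half-length of any DR pseudo-interval |
|---|---|---|
| $d/n\to\infty$, $\kappa=1$ | $3.92\,\sigma$ | at least $3.29\,s$ |
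| $7/6<\kappa<5/4$ | $4.58\,\sigma$ | at least $3.29\,s$ |
| $5/4<\kappa<3/2$ | $6.32\,\sigma$ | at least $3.29\,s$ |
| $\kappa>3/2$ | $3.92\,s$ | at least $3.29\,s$ |

*Table 1: Values for $\alpha=0.1$ and $\pi=1/2$. The two middle radii are limits as $b/\sigma\to\infty$.*

Below $\kappa=3/2$ the width is set by the noise. Above it the width is set by the total outcome variation, and Theorem 3(iii) shows that this remains true when sets are compared by length.

## 6 Conclusions

Predicting a treatment effect can require polynomially fewer observations than predicting either outcome. In the linear model, roughly $d^{2/3}$ observations are necessary and sufficient for valid intervals on the scale of the noise. Each further even moment becomes usable at roughly $d^{k/(k+1)}$ observations. Extending the exact result to unknown covariances and to nonparametric baselines remains open.

## References

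[1] A. Alaa, Z. Ahmad, M. van der Laan. Conformal meta-learners for predictive inference of individual treatment effects. NeurIPS, 2023; corrected version, arXiv:2308.14895.

[2] L. Lei, E. Candès. Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 2021.

[3] S. Künzel, J. Sekhon, P. Bickel, B. Yu. Metalearners for estimating heterogeneous treatment effects using machine learning. *PNAS*, 2019.

[4] E. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.*, 2023.

[5] C. Tao, Z. Zhou, Y. Yang. Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

[6] D. Kivaranovic, R. Ristl, M. Posch, H. Leeb. Conformal prediction intervals for the individual treatment effect. arXiv:2006.01474.

[7] Z. Zhang, T. Richardson. Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.

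[8] J. Bodik, Y. Huang, B. Yu. Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.

[9] L. Ge, G. Li, H. Zhao. Asymptotically efficient conformal inference for individual treatment effects under multivalued treatments. arXiv:2611.32182.

[10] G. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.*, 1981.

[11] W. Ji, L. Lei, A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

[12] K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.*, 1962.

[13] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[14] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[15] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

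[16] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[17] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[18] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.

[20] Y. Lee, R. Barber. Distribution-free inference for regression: discrete, continuous, and in between. NeurIPS, 2021.

[21] A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then test: calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

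[23] P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré*, 1987.

## Appendix A: Technical Proofs

The constants $c,C>0$ may change between occurrences and do not depend on the sample size. Besides standard concentration inequalities, we use the following fact [22, Theorem 4.6.1]. If $G$ is an $N\times d$ standard Gaussian matrix with $d\ge N\to\infty$, then with probability tending to one
$$\|GG^\top/d-I\|_{\rm op}\le C\sqrt{N/d}.\tag{A.1}$$

### A.1. Useful Lemmas

**Lemma A1 (Variance).** *Condition on the calibration sample, and write $h_j=h(X_j)$ and $\lambda^2=k\|\Gamma\|_k/B$. Let $p_j(t)=\sum_{i\le k}p_{ji}t^i$ satisfy $|p_j^{(l)}(h_j)|/l!\le F\binom klv_j^{k-l}$ for $1\le l\le k$, where $v_j\ge0$. Then $m^{-1}\sum_{j,i}p_{ji}U_{i,j}$ has mean $m^{-1}\sum_jp_j(h_j)$ and standard deviation at most*
$$F\big\{(\|v\|_k+\lambda)^k-\|v\|_k^k\big\}.$$

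*Proof.* Define $V_{l,j}$ like $U_{l,j}$, with $H_a-h$ in place of $H_a$. Expanding the products gives $U_{i,j}=\sum_l\binom ilh_j^{i-l}V_{l,j}$. The statistic minus its claimed mean is therefore
$$\sum_{l=1}^k\frac1m\sum_j\frac{p_j^{(l)}(h_j)}{l!}V_{l,j}.$$
By independence, $\mathbb EV_{l,j}=0$ and $\mathbb EV_{l,j}V_{l,j'}=\Gamma_{jj'}^l/\binom Bl$. Since $\binom Bl\ge(B/k)^l$, Hölder's inequality bounds the variance of the $l$-th term by
$$F^2\binom kl^2\Big(\frac kB\Big)^l\frac1{m^2}\sum_{j,j'}(v_jv_{j'})^{k-l}|\Gamma_{jj'}|^l\le F^2\binom kl^2\|v\|_k^{2(k-l)}\lambda^{2l}.$$
Summing the standard deviations gives the result. ∎

**Lemma A2 (Closure).** *Let $k\ge2$, and let $Q_q$ be a sequence of laws with $R_0,R_1\sim N(0,s^2)$. Suppose that, for both $w$ and every bounded continuous $f\ge0$,*
$$\mathbb E_{Q_q}[f(R_w)T^i]\to\mathbb E[f(R^\circ)(T^\circ)^i]\quad(i<k),$$
*and that for $i=k$ the limit superior is at most the right side. Then $(Q_q)$ is tight and its weak limits lie in $\mathcal M_k$.*

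*Proof.* The case $f=1$, $i=k$ gives tightness and uniform integrability of the lower powers of $T$. The equalities therefore pass to the limit. The inequality does so by Fatou's lemma. ∎

**Lemma A3 (Duality).** *Let $k\ge2$ and $\sup_{Q\in\mathcal M_k}Q(|R_1-R_0|\ge r)<\alpha$. Then there is a degree-$k$ certificate $g$ for $r$, with rational step coefficients, such that $2\mathbb Eg(T^\circ,R^\circ)<\alpha$.*

*Proof.* Partition $\mathbb R$ into the dyadic intervals of length $2^{-q}$ in $[-q,q)$ and two half-lines. Call a pair of cells *far* if they contain points more than $r$ apart.

For an array $v=(v_{I,i})_{i\le k}$, consider finite measures on triples $(t,I_0,I_1)$ that are symmetric in the two cells and satisfy $\int t^i\mathbf 1\{I_0=I\}=v_{I,i}$. Let $V_q(v)$ be the supremum of the mass they give to far pairs.

The function $V_q$ is concave, positively homogeneous, and at most $\sum_Iv_{I,0}$. It is finite near $v^\circ_{I,i}=\mathbb E[(T^\circ)^i;R^\circ\in I]$. Indeed, each nearby array is realized with $I_0=I_1$ by adding a small polynomial on $[-1,1]$ to the density of $T^\circ$ on each event $\{R^\circ\in I\}$. Hence $V_q$ has a supergradient $p$ at $v^\circ$. By homogeneity, $V_q(v)\le\langle p,v\rangle$ for all feasible $v$, with equality at $v^\circ$.

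Put $g(t,y)=\frac12\sum_ip_{I,i}t^i$ for $y\in I$. Applying the inequality to symmetrized point masses shows that $g$ is a certificate. The equality gives $2\mathbb Eg(T^\circ,R^\circ)=V_q(v^\circ)$.

Suppose that $V_q(v^\circ)\ge\alpha$ for every $q$. Take a measure within $1/q$ of the supremum. Given its triple, draw $R_w$ from $N(0,s^2)$ conditioned on $I_w$. The resulting law $Q_q$ has the required marginals, and
$$Q_q(|R_1-R_0|\ge r-2^{1-q})\ge\alpha-o(1).$$
Also $\mathbb E_{Q_q}[f(R_w)T^i]=\mathbb E[f_q(R^\circ)(T^\circ)^i]$, where the cell averages $f_q$ converge boundedly to $f$. Lemma A2 yields $Q\in\mathcal M_k$ with $Q(|R_1-R_0|\ge r)\ge\alpha$, a contradiction.

Thus $V_q(v^\circ)<\alpha$ for some $q$. Add a small multiple of $1+t^k$ to $g$, and then round the coefficients to sufficiently close rationals. ∎

The next lemma shows that one further, odd, moment can be matched at no cost. This is why only even degrees appear in Theorem 3.

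**Lemma A4 (Regularization).** *Let $Q\in\mathcal M_k$ be symmetric in $(R_0,R_1)$, and let $\epsilon\in(0,1)$. There is a symmetric law $Q'$ with $R_0\sim N(0,s^2)$ such that:*

*(a) the laws of $(R_0,R_1)$ under $Q$ and $Q'$ are within $2\epsilon$ in total variation;*

*(b) the law of $T$ given $R_0=y$ has a density with respect to that of $T^\circ$ given $R^\circ=y$, bounded uniformly in $y$;*

*(c) these two conditional laws have the same moments through order $k+1$.*

*Proof.* Choose $L$ so that $E=\{|T|,|R_0|,|R_1|\le L\}$ has probability at least $1-\epsilon$. Let $Q_1$ be $(1-\epsilon)Q$ restricted to $E$, with $T$ replaced by $T+\iota V$, where $V$ is independent and uniform on $[-1,1]$. For $|y|\le L$ and $i\le k+1$, the missing moments are
$$c_i(y)=\mathbb E[(T^\circ)^i\mid R^\circ=y]-(1-\epsilon)\mathbb E_Q[(T+\iota V)^i\mathbf 1_E\mid R_0=y].$$

For a polynomial $p$ of degree at most $k/2$, Definition 2 gives $\mathbb E_Q[p(T)^2\mid R_0=y]\le\mathbb E[p(T^\circ)^2\mid R^\circ=y]$. At $\iota=0$, the Hankel matrix $(c_{i+j}(y))_{i,j\le k/2}$ therefore dominates $\epsilon$ times its Gaussian counterpart. It is uniformly positive definite for almost all $|y|\le L$, and remains so for a small $\iota>0$. Hence the vectors $c(y)$ lie in a compact subset of the open convex set $\mathcal O\subset\mathbb R^{k+2}$ on which this matrix is positive definite.

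Let $\mathcal K$ be the convex cone of moment vectors of bounded, compactly supported, nonnegative functions. A linear functional that is nonnegative on $\mathcal K$ corresponds to a nonnegative polynomial of degree at most $k+1$. Such a polynomial has degree at most $k$ and is a sum of squares, so the functional is nonnegative on $\mathcal O$. By separation, $\mathcal O\subset\overline{\mathcal K}$. Since $\mathcal O$ is open and $\mathcal K$ is convex, $\mathcal O\subset\mathcal K$.

A compact subset of $\mathcal O$ lies in the convex hull of finitely many points of $\mathcal O$. Thus $c(y)$ is the moment vector of a convex combination $\psi_y$ of finitely many fixed bounded, compactly supported, nonnegative functions. Choosing the weights of least norm makes this measurable in $y$. For $|y|>L$, let $\psi_y$ be the Gaussian conditional density.

Let $\varphi_s$ be the $N(0,s^2)$ density. Define $Q'$ by adding to $Q_1$ the measure $\psi_y(t)\varphi_s(y)\,dt\,dy$ on $\{R_0=R_1=y\}$. Properties (a)–(c) follow. ∎

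**Lemma A5 (Hidden direction).** *Let $(z,u)$ be random, with $z\in\mathbb R^N$ and $u$ a unit vector in $\mathbb R^d$. Let $G$ be an independent standard Gaussian matrix and $Z=zu^\top+G(I-uu^\top)$. If $(\tilde z,\tilde u)$ is an independent copy and $q=u^\top\tilde u$, then*
$$1+\chi^2(Z\,\|\,G)\le\mathbb E\big[(1-q^2)^{-N/2}\exp(|q|\,|z^\top\tilde z|)\big].$$

*Proof.* Replace $z$ by $\varrho z+\sqrt{1-\varrho^2}\,N(0,I)$, with $\varrho<1$. By Mehler's formula, the left side becomes $\mathbb EM_{\varrho^2q}(z,\tilde z)$, where
$$M_q(z,\tilde z)=(1-q^2)^{-N/2}\exp\frac{2qz^\top\tilde z-q^2(|z|^2+|\tilde z|^2)}{2(1-q^2)}.$$
Since $|z|^2+|\tilde z|^2\ge2|z^\top\tilde z|$, this expectation is at most the claimed bound. Let $\varrho\uparrow1$ and use the weak lower semicontinuity of $\chi^2$. ∎

### A.2. Proof of Theorem 1

Let $k\ge2$ and $\theta=\|h\|_k$. Each of the following events fails with probability at most $\delta$.

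(a) $\max_{j,j'}|\widehat\Gamma_{jj'}-\Gamma_{jj'}|\le\xi$, and hence $\lambda\le\widehat\lambda$. This follows from Hoeffding's inequality for $B/2$ terms in $[-2A^2,2A^2]$ and a union bound.

(b) $|\bar U-\theta^k|\le\delta^{-1/2}\{(\theta+\lambda)^k-\theta^k\}$. This follows from Lemma A1 with $p_j(t)=t^k$ and Chebyshev's inequality.

(c) For every listed $g$,
$$|\widehat\alpha(g)-\bar\alpha(g)|\le\eta^{-1}\sqrt{J/\delta}\;k\|g\|\lambda(1+\|R\|_k+\theta+\lambda)^{k-1}.$$
Indeed, $|\partial_t^lg(t,y)|/l!\le\|g\|\binom kl(1+|y|+|t|)^{k-l}$. Apply Lemma A1 with $F=\|g\|/\eta$ and $v_j=1+|R_j|+|h_j|$, then Chebyshev's inequality and a union bound.

(d) For every listed $g$, the right side of (4) is at most $\bar\alpha(g)+\eta^{-1}\sqrt{J/(\delta m)}$. Here $h$ is nonrandom, so the variables $\omega_j\min\{1,g(h_j,R_j)\}$ are i.i.d. in $[0,1/\eta]$. Their average is at most $\bar\alpha(g)$, and Chebyshev's inequality applies again.

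Suppose all four events hold. If $\theta>4k\lambda/\sqrt\delta$, then $(1+\lambda/\theta)^k-1\le e^{\sqrt\delta/4}-1\le\sqrt\delta/2$, and (b) gives $\theta^k\le2\bar U$. In either case,
$$1+\|R\|_k+\theta+\lambda\le\widehat S.$$
By (c), (d) and (4), every accepted radius then has miscoverage at most $\alpha-4\delta$ on a new unit. Adding the failure probability $4\delta$ proves validity. For $k=0$, only (d) is needed. ∎

### A.3. Proof of Theorem 2

**(i)** On event (a), $\widehat\lambda^2\le k(\|\Gamma\|_k+2\xi)/B=O_P(n^{-\epsilon}\sqrt{\log n})$. Lemma A1 gives $\bar U=O_P(1)$ and $\widehat\alpha(g)-\bar\alpha(g)=o_P(1)$. Hence $\widehat S=O_P(1)$. Since $\sqrt{J/\delta}=O(\log n)$, we also have $\operatorname{err}(g)=o_P(1)$.

**(ii)** Let $Z=\Psi(X)^\top\Psi(X')R'$, where the two units are independent. Conditioning on the second unit gives $\|Z\|_{L^q}\le C_q\sqrt d$ for every $q$. The clipping error is at most $|Z|^{p+1}/A^p$ for every $p$, so its $L^q$ norm decays faster than any power of $n$. By Jensen's inequality the same holds for $h-h^*$. Also $|\mathbb E\Psi R|\le\|R\|_{L^2}$, so $h^*$ and $h$ have bounded moments.

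The matrix $\Sigma=\operatorname{Cov}(\Psi R)$ has bounded operator norm by Cauchy–Schwarz. Up to an error that is $o(1)$ in $L^k$, we have $\Gamma_{jj'}=\Psi(X_j)^\top\Sigma\Psi(X_{j'})$. This has $L^k$ norm $O(d)$ on the diagonal and $O(\sqrt d)$ off it. Therefore
$$\frac{\|\Gamma\|_k}B=O_P\Big(\frac d{n^{1+1/k}}+\frac{\sqrt d}n\Big)=O_P(n^{-\epsilon}),\qquad \frac{A^2}{B^{3/2}}=O(n^{-\epsilon}).$$
For a power certificate, Chebyshev's inequality and (1) give
$$\bar\alpha(g)=\tfrac12(2/r)^k\sum_w\mathbb E\{R(w)-h^*(X)\}^k+o_P(1).$$
The moments on the right are bounded. Applying (i) on an arbitrarily fine finite grid of rational radii gives the bound on $\widehat r$. ∎

### A.4. Indistinguishability under matching moments

Fix $\rho\in(0,1)$, and put $\bar\rho=\sqrt{1-\rho^2}$. Let $\varphi$ be the standard normal density. Let $\ell(z,y)\ge0$ be bounded, and suppose that for every $y$ the function $\ell(\cdot,y)\varphi$ has the same moments as $\varphi$ of orders $0,\dots,p$.

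Define $P_N^\ell$ as follows. Draw $u$ uniformly from the unit sphere. Independently for $j\le N$, draw $Y_j\sim N(0,1)$, $\zeta_j\mid Y_j\sim\ell(\cdot,Y_j)\varphi$ and $G_j\sim N(0,I_d)$. Set
$$T_j=\rho Y_j+\bar\rho\zeta_j,\qquad X_j=T_ju+(I-uu^\top)G_j.$$
In this subsection $X$ is the $N\times d$ matrix with these rows, and $Y,T,\zeta\in\mathbb R^N$. The case $\ell=1$ is Gaussian linear regression: $X$ is standard Gaussian, $T=Xu$ and $Y=\rho T+\bar\rho\varepsilon$.

**Lemma A6.** *If $p\ge1$ and $\kappa>1+1/(p+1)$, the total variation distance between the laws of $(X,Y)$ under $P_n^\ell$ and $P_n^1$ tends to zero.*

In both cases below we use that, given $Y$, the $\zeta_j$ are independent, centered and uniformly sub-Gaussian.

***Proof for $p=1$.*** Here $n^3/d^2\to0$. Condition on $Y$, with $|Y|^2\le2n$, and rotate $\mathbb R^n$ so that its first axis is $Y/|Y|$. Write $T=(t,z)$, and split $X$ into its first row $x$ and the remaining rows $Z$. Then $t=\rho|Y|+O_P(1)$, and $z$ is $\bar\rho$ times a projection of $\zeta$.

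Given $T$, the direction of $x$ is uniform and independent of $|x|^2\sim t^2+\chi^2_{d-1}$. Given also $x$,
$$u=a\,x/|x|+\sqrt{1-a^2}\,u_\perp,\qquad a=t/|x|,$$
where $u_\perp$ is a uniform unit vector orthogonal to $x$.

Shifting $\chi^2_{d-1}$ by $v$ changes its law by $O(|v|/\sqrt d)$ in total variation, and $t^2-\rho^2|Y|^2=O_P(\sqrt n)$. At a cost of $o(1)$, we may therefore draw $|x|^2$ from $\rho^2|Y|^2+\chi^2_{d-1}$ independently of $\zeta$, and condition on $|x|^2\ge d/2$ and $|\zeta|^2\le Cn$. The law of $x$ now does not depend on $\ell$. It suffices to show that $Z$ given $x$ is close to standard Gaussian.

Apply Lemma A5 given $x$. The inner product $\vartheta=u_\perp^\top\tilde u_\perp$ is independent of $(\zeta,\tilde\zeta)$ and has density at most $C\sqrt d\,(1-\vartheta^2)^{(d-4)/2}$. Since $a^2\le Cn/d$,
$$|q|\le\bar q:=Cn/d+|\vartheta|,\qquad 1-q^2\ge(1-\vartheta^2)/4.$$
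The event $|\vartheta|>1/4$ contributes at most $C^n\sqrt d\,(15/16)^{(d-4-n)/2}\to0$ to the bound.

On its complement, the integrand is at most $\exp(n\bar q^2+\bar q|z^\top\tilde z|)$. Now $z^\top\tilde z/\sqrt n$ is uniformly sub-Gaussian and $n\bar q^2\to0$ in probability. Hence this expression tends to one in probability. Its second moment is at most $C\,\mathbb Ee^{Cn\bar q^2}=O(1)$, so its mean tends to one. Thus $\chi^2\to0$.

***Proof for $p\ge2$.*** We prove a polynomial second-moment bound for a larger sample, and then remove the polynomial loss by splitting that sample into blocks.

Take $M=\lceil n^a\rceil$ and $N=Mn$, with $a>0$ so small that $\gamma=N/d$ satisfies $N\gamma^{p+1}\le1$ for large $n$.

*Step 1 (a Gaussian reference).* Let $\Pi$ be the regression model $P_N^1$ with $u$ replaced by $\beta\sim N(0,I_d/d)$. Thus $X$ is standard Gaussian, $T=X\beta$, $Y=\rho T+\bar\rho\varepsilon$ and $\zeta=(T-\rho Y)/\bar\rho$. Put $K=XX^\top/d$.

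Given $X$, the vector $v=K^{-1/2}T$ is standard normal under $\Pi$. Under $P_N^1$ it is distributed as $N$ coordinates of a uniform point on the sphere of radius $\sqrt d$. With $f_j$ the $\chi_j^2$ density, the ratio of these two densities is $f_{d-N}(d-|v|^2)/f_d(d)\le C\sqrt d$. Hence, as laws of $(X,Y,\zeta)$,
$$dP_N^\ell\le C\sqrt d\,L(\zeta)\,d\Pi,\qquad L(z)=\prod_j\ell(z_j,Y_j).\tag{A.2}$$

Let $e=Y/|Y|$, and define
$$\mathcal E=\{\|K-I\|_{\rm op}\le C\sqrt\gamma,\ |Y|^2\le2N\},\qquad \mathcal T=\{z:|e^\top z|\le C,\ \big||z|^2-N\big|\le C\sqrt N\}.$$
Under $P_N^\ell$, the matrix $XX^\top$ is $TT^\top$ plus a Wishart matrix with $d-1$ degrees of freedom. So (A.1) gives $P_N^\ell(\mathcal E)\to1$. Since two moments match, Chebyshev's inequality gives $P_N^\ell(\zeta\in\mathcal T)\ge3/4$ for large $C$. We will prove that
$$\mathbb E_\Pi\Big[\mathbf 1_{\mathcal E}\,\mathbb E_\Pi\{L(\zeta)\mathbf 1_{\mathcal T}(\zeta)\mid X,Y\}^2\Big]\le CN^3.\tag{A.3}$$

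*Step 2 (two posterior draws).* Under $\Pi$, the posterior of $\zeta$ is $N(\mathsf m,\Lambda)$, where
$$\Lambda=(\bar\rho^2K^{-1}+\rho^2I)^{-1},\qquad \mathsf m=(\rho/\bar\rho)(\Lambda-I)Y.$$
On $\mathcal E$, we have $\|\Lambda-I\|_{\rm op}\le C\sqrt\gamma$ and $|\mathsf m|^2\le C_1\gamma N$.

Fix $Y$. Let $\mu$ be the sub-probability law of two independent posterior draws $(z,\tilde z)$, averaged over $X$ given $Y$ and restricted to $\mathcal E$. It suffices to bound $\int_{\mathcal T^2}L(z)L(\tilde z)\,d\mu$ uniformly in $Y$.

The measure $\mu$ is invariant under the group of orthogonal maps that fix $Y$, acting on both draws. Gaussian and Bernstein tail bounds for the linear and bilinear parts of $z^\top\tilde z$ give
$$\mu\big(|z^\top\tilde z|\ge N(C_1\gamma+t)\big)\le Ce^{-cNt^2},\qquad0\le t\le1.\tag{A.4}$$

*Step 3 (large overlaps).* Fix $q_0\in(0,1/4]$. On $\mathcal E$, the posterior density on $\mathcal T$ is at most $e^{C\sqrt\gamma N}$ times the standard Gaussian density. The region $|z^\top\tilde z|>q_0N$ therefore contributes at most
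$$e^{C\sqrt\gamma N}\,\mathbb P\big(|\zeta^\top\tilde\zeta|>q_0N,\ |\tilde\zeta|^2\le2N\big)\le2e^{C\sqrt\gamma N-cq_0^2N}\to0.$$
Here $\zeta,\tilde\zeta$ are independent with their conditional law under $P_N^\ell$.

*Step 4 (small overlaps).* Cover the rest of $\mathcal T^2$ by the $O(\sqrt N)$ sets
$$\mathcal C_q=\{(z,\tilde z)\in\mathcal T^2:|z^\top\tilde z-Nq|\le\sqrt N\},\qquad q\in N^{-1/2}\mathbb Z,\quad|q|\le2q_0.$$
Let $\nu_q$ be the law of $N$ independent standard normal pairs with correlation $q$. We claim that
$$\frac{d\mu}{d\nu_q}\le CN^{5/2}\exp\{-cN(|q|-C_1\gamma)_+^2\}\quad\text{on }\mathcal C_q,\tag{A.5}$$
with constants that do not depend on $q_0$.

Take $x\in\mathcal C_q$, and let $O_x$ be the set of points within distance $N^{-1/2}$ of its orbit. The density ratio is constant on orbits. Its logarithm is $C\sqrt N$-Lipschitz on the ball of radius $3\sqrt N$, because this holds for the log-density of $\nu_q$ and of each Gaussian component of $\mu$. Hence
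$$\frac{d\mu}{d\nu_q}(x)\le C\,\frac{\mu(O_x)}{\nu_q(O_x)}.$$
On $O_x$ we have $|z^\top\tilde z|\ge N|q|-2\sqrt N$. So (A.4) bounds $\mu(O_x)$ by a constant times the exponential in (A.5). It remains to show that $\nu_q(O_x)\ge cN^{-5/2}$.

Put $z^\sharp=(\tilde z-qz)/\sqrt{1-q^2}$. The map $(z,\tilde z)\mapsto(z,z^\sharp)$ commutes with the group, is uniformly bi-Lipschitz, and sends $\nu_q$ to the standard Gaussian law. Apply Gram–Schmidt to $(e,z,z^\sharp)$. The five resulting coefficients of $z$ and $z^\sharp$ determine the orbit. The distance between two orbits is at most the distance between their coefficient vectors.

Under the standard Gaussian law these coefficients are independent. Three are $N(0,1)$, and the other two are $\chi_{N-1}$ and $\chi_{N-2}$. At the point $x$,
$$e^\top z,\ e^\top z^\sharp=O(1),\qquad |z|^2-N,\ |z^\sharp|^2-N,\ z^\top z^\sharp=O(\sqrt N).$$
The coefficients are thus within $O(1)$ of their modes, where their joint density is bounded below. A ball of radius $cN^{-1/2}$ around them has probability at least $cN^{-5/2}$. This proves (A.5).

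The Hermite coefficients of $\ell(\cdot,y)$ of degrees $1,\dots,p$ vanish. Therefore
$$\int L(z)L(\tilde z)\,d\nu_q\le\big(1+\|\ell\|_\infty^2|q|^{p+1}\big)^N.$$
So $\mathcal C_q$ contributes at most
$$CN^{5/2}\exp\{CN|q|^{p+1}-cN(|q|-C_1\gamma)_+^2\}.$$
If $|q|\le2C_1\gamma$, the exponent is bounded because $N\gamma^{p+1}\le1$. Otherwise it is nonpositive once $q_0$ is small, because $p+1>2$. Summing over $q$ proves (A.3).

*Step 5 (removing the polynomial loss).* By (A.2), (A.3) and Cauchy–Schwarz, every event $F$ determined by $(X,Y)$ satisfies, for large $n$,
$$P_N^\ell(F)\le\tfrac13+C\sqrt{dN^3\,\Pi(F)}.\tag{A.6}$$

Suppose that the distance in the lemma is at least $4\epsilon$ along a subsequence. Both laws are invariant under rotations of $\mathbb R^d$. Hence there is an invariant event $F_0$ with $P_n^\ell(F_0)\ge P_n^1(F_0)+4\epsilon$, and its conditional probabilities given $u$ do not depend on $u$.

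Split the $N$ rows into $M$ blocks. Let $F$ be the event that the fraction of blocks in $F_0$ exceeds $P_n^1(F_0)+2\epsilon$. The blocks are i.i.d. given $u$, so $P_N^\ell(F)\to1$.

Under $\Pi$ the blocks are i.i.d. given $\beta$. The Kullback–Leibler divergence of a block from the model with direction $\beta/|\beta|$ is $n\rho^2(|\beta|-1)^2/(2\bar\rho^2)$. This is $o(1)$ when $\big||\beta|-1\big|\le(nd)^{-1/4}$, which fails with probability at most $2e^{-c\sqrt{d/n}}$. Pinsker's and Hoeffding's inequalities give
$$\Pi(F)\le e^{-2\epsilon^2M}+2e^{-c\sqrt{d/n}}.$$
This decays faster than any power of $n$, contradicting (A.6). ∎

### A.5. Proofs of Proposition 1 and Theorem 3

Given a law $Q$ of $(T,R_0,R_1)$ and a unit vector $u$, define a population by
$$X=(T/b)u+(I-uu^\top)G,\qquad Y(w)=R_w+w\tau(X).\tag{A.7}$$
Here $G\sim N(0,I_d)$ is independent of the triple, and $W$ is Bernoulli$(\pi(X))$ given all other variables. Every valid procedure must cover the ITE in this population. When $Q\in\mathcal M_\infty$, the law of each $(X,W,Y(w))$ is the one in model (3).

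**Lemma A7 (A new unit).** *In (A.7), let $Q$ be fixed with $\mathbb E_QT^2<\infty$, let $u$ be uniform, and let $d/n\to\infty$. Then the triple of unit $n+1$ is asymptotically independent, in total variation, of the data and $(X_{n+1},W_{n+1})$.*

*Proof.* Condition on the first $n$ units and their triples. The projection $u_\parallel$ of $u$ onto the span of their covariates is then known. In matrix notation, (A.1) gives
$$|u_\parallel|^2=b^{-2}T^\top(XX^\top)^{-1}T=O_P(n/d).$$
The remaining component of $u$ has a uniform direction in the orthogonal complement. Two conditional copies of $u$ thus have overlap $q=|u_\parallel|^2+(1-|u_\parallel|^2)\vartheta$, where $\vartheta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-n}$.

Condition also on the new triple, with $T_{n+1}=bt$. By Lemma A5, the $\chi^2$ divergence of $X_{n+1}$ from $N(0,I_d)$ is at most $\mathbb E[(1-q^2)^{-1/2}e^{|q|t^2}]-1$. This tends to zero in probability, since $q\to0$ and the bound $1-q^2\ge(1-|u_\parallel|^2)(1-|\vartheta|)$ gives uniform integrability. Finally, $W_{n+1}$ is generated from $X_{n+1}$ alone. ∎

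**Proof of Proposition 1.** Average over uniform $u$. By Lemma A7 we may, at a cost of $o(1)$, treat $Z$ as normal with standard deviation at least $a_0s$, conditionally on the data and $(X_{n+1},W_{n+1})$. A set of length at most $L$ then has coverage at most $\mathbb P(|N(0,1)|\le L/(2a_0s))$. ∎

**Proof of Theorem 3(i).** Choose a rational $r'$ with $r_k(\alpha-)<r'<r$. Then $\sup_{Q\in\mathcal M_k}Q(|R_1-R_0|\ge r')<\alpha$. For $k\ge2$, Lemma A3 gives a certificate $g$ for $r'$ with $2\mathbb Eg(T^\circ,R^\circ)<\alpha$. This pair belongs to the list for all large $n$.

Fix any sequence of directions $u$, and use the learner of Theorem 2(ii) with $\Psi(X)=X$. The coefficient of $h^*$ differs from $bu$ by at most $\|\widehat\tau-\tau\|_{L^2}$. So $(h(X),R(w))$ converges in law to $(T^\circ,R^\circ)$, with all moments bounded. The discontinuities of $g$ have probability zero under this limit. By (1) and Theorem 2,
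$$\widehat\alpha(g)+\operatorname{err}(g)\to2\mathbb Eg(T^\circ,R^\circ)<\alpha\quad\text{in probability}.$$
Thus $\widehat r\le r'$ with probability tending to one. Since $\widehat\tau(X_{n+1})-\tau(X_{n+1})\to0$ in probability, $r$ is attained.

For $k=0$, use $g(y)=\mathbf 1\{y\notin[-r'/2,r'/2)\}$ and the value of $r_0$ in Theorem 4(i).

**Proof of Theorem 3(ii).** Let $r<r_k(\alpha)$. Some $Q\in\mathcal M_k$ has $Q(|R_1-R_0|>r)>\alpha$, and we may symmetrize it. Lemma A4 with small $\epsilon$ gives $Q'$ with the same strict inequality. Consider population (A.7) for $Q'$, with $u$ uniform.

By symmetry, $(X,R_W)$ has the law of $(X,R_0)$, and $W$ is Bernoulli$(\pi(X))$ given $(X,R_W)$. The data and $X_{n+1}$ are therefore a fixed randomized function of a sample $(X,Y)$ from $P_{n+1}^\ell$, with $\rho=b/s$ and $p=k+1$. Under (3) they are the same function of a sample from $P_{n+1}^1$. By Lemma A6, the two laws are within $o(1)$ in total variation.

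A procedure attaining $r$ would thus also return a subset of $[\tau(X_{n+1})-r,\tau(X_{n+1})+r]$ with probability tending to one in the new population. Its coverage there, averaged over $u$, would be at most $Q'(|R_1-R_0|\le r)+o(1)$. For large $n$ this is below $1-\alpha$, so validity fails for some $u$.

For $r<r_\infty$, use $Q\in\mathcal M_\infty$ directly. The two observed laws are then identical. The formula for $r^*$ follows, using Theorem 4(ii) when $\kappa\le1$.

**Proof of Theorem 3(iii).** Repeat the construction with $k=0$, $T=0$ and $R_0=-R_1$. Under $Q'$, the difference $R_1-R_0$ is within $2\epsilon$ of $N(0,4s^2)$ in total variation. By Lemma A6, the set still has length at most $L$ with probability tending to one. By Lemma A7, its coverage is at most
$$\mathbb P(|N(0,1)|\le L/(4s))+2\epsilon+o(1).$$
Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

### A.6. Proof of Theorem 4

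**(i)** The upper bounds follow from the union bound applied to $|R_w|$ and to $|R_w-T|$, respectively.

For the lower bounds, let $V$ be uniform on $(0,1)$, let $S$ be an independent random sign, and put $q(v)=z_{1-v/2}$. Set $\varepsilon_1=Sq(V)$. Set $\varepsilon_0=-Sq(\alpha-V)$ if $V<\alpha$, and $\varepsilon_0=\varepsilon_1$ otherwise. Both are standard normal. Since $q$ is strictly convex,
$$\mathbb P(|\varepsilon_1-\varepsilon_0|>2z_{1-\alpha/4})=\alpha.\tag{A.8}$$
Use this coupling at levels $\alpha'\downarrow\alpha$, with $R_w=s\varepsilon_w$ for $r_0$ and $R_w=T^\circ+\sigma\varepsilon_w$ for $r_\infty$.

**(ii)** The classes $\mathcal M_k$ decrease. Their intersection is $\mathcal M_\infty$, because Gaussian laws are determined by their moments. Suppose that $r_k>r>r_\infty$ for all $k$. Choose $Q_k\in\mathcal M_k$ with $Q_k(|R_1-R_0|>r)>\alpha$. Lemma A2 gives a limit $Q\in\mathcal M_\infty$ with $Q(|R_1-R_0|\ge r)\ge\alpha$. This contradicts the union bound, so $r_k\downarrow r_\infty$.

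For strictness, start from the law in $\mathcal M_\infty$ given by (A.8). Its part on the diagonal $\{R_0=R_1=y\}$ has a density in $(t,y)$ that is bounded below on
$$\{|y|\le2r_\infty,\ |t-y|\le\sigma z_{1-\alpha/2}\}.$$
Let $\psi_y$ vanish outside $|t-y|\le\sigma z_{1-\alpha/2}$. On that interval, let it be the polynomial of degree at most $k$ with $\int t^i\psi_y(t)\,dt=\mathbf 1\{i=0\}$ for $i\le k$. It is bounded uniformly for $|y|\le2r_\infty$.

Let $Z$ be uniform on $\{r_\infty\le|y|\le2r_\infty\}$, with density $f$. Add $c$ times the law of $(0,Z,-Z)$, and subtract $cf(y)\psi_y(t)$ from the diagonal density. For small $c>0$ the result is a probability law with the same marginals and the same conditional moments through order $k$. It gives probability $\alpha+c$ to $\{|R_1-R_0|>r_\infty\}$. Hence $r_k>r_\infty$.

**(iii)** Put $e_w=(R_w-T)/\sigma$ and $D=(e_1-e_0)/2$. Under $\mathcal M_2$ we have $\mathbb Ee_w^2\le1$. So $\mathbb ED^2\le1$, and Chebyshev's inequality bounds $r_2$.

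Under $\mathcal M_4$ we have $\mathbb Ee_w^2=1$ and $\mathbb Ee_w^4\le3$. Let $a=\sqrt{2/\alpha-2}>2$ and $c=1-2/a$. The function $(x^2-c)_+^2$ is even and convex, so $\mathbb E(D^2-c)_+^2\le2+4/a^2$. Markov's inequality gives
$$\mathbb P(D^2>1+a)\le\frac{2+4/a^2}{(a+2/a)^2}=\alpha.$$

For sharpness, let $\zeta$ be symmetric. For $k=2$, let $\zeta^2$ equal $1/\alpha$ with probability $\alpha$ and $0$ otherwise. For $k=4$, let it equal $1+a$ with probability $\alpha$ and $c$ otherwise. In each case $\zeta$ matches the standard normal moments through order $k$.

Take $R_1\sim N(0,s^2)$ independent of $\zeta$, and put $T=\rho^2R_1+\rho\sigma\zeta$, with $\rho=b/s$. Since $T^\circ\mid R^\circ\sim N(\rho^2R^\circ,\rho^2\sigma^2)$, the conditional moments match. The involution
$$(y,\zeta)\mapsto(y',-\zeta),\qquad y'=y+2\sigma\zeta/\rho,$$
preserves $T$. Apply it to $(R_1,\zeta)$ with the Metropolis probability $\min\{1,\varphi_s(y')/\varphi_s(y)\}$, and call the resulting first coordinate $R_0$. This step preserves the law of the pair, so the law of $(T,R_0,R_1)$ lies in $\mathcal M_k$.

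As $b/\sigma\to\infty$, the move is accepted with probability tending to one, and then $|R_1-R_0|\ge2\sigma|\zeta|$. Using this construction at levels $\alpha'\downarrow\alpha$ proves sharpness. ∎

## Appendix B: Literature Review

We group the relevant work into three strands.

**(1) Predictive inference of ITEs.** The methods in [1, 2, 6] calibrate residuals of fitted outcome models, and [9] studies asymptotic efficiency using estimated conditional densities. Cross-world assumptions can shorten the intervals [6, 8]; we make none. Zhang and Richardson [7] study the limits that remain when the marginal distributions are known. The values $r_0$ and $r_\infty$ are bounds of that kind, and the coupling (A.8) is the classical one behind Makarov's bounds [10]. Our results concern the additional limits that arise when the conditional distributions cannot be learned.

Certificates are dual variables of a transport problem, as in the covariate-assisted bounds of Ji, Lei and Spector [11]. Here they are restricted to be polynomial in an unknown baseline. The duality in Lemma A3 follows the classical theory of moment problems [12]. Selecting a radius by simultaneous risk bounds follows [21].

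**(2) Estimation without learning.** Dicker [13] and Verzelen and Gassiat [14] show that the residual variance of an isotropic Gaussian linear model can be estimated when $d=o(n^2)$. The closest statistical precedent is the work of Kong and Valiant [15], who treat agnostic labels and, separately, unknown covariances. The exponents $1+1/k$ are already implicit in their error bounds, where they arise from polynomials in the covariance matrix. Those guarantees rely on assumptions about the design. Our coverage guarantee must hold without such assumptions, which is why the last threshold is $3/2$ rather than $2$.

Products of independent estimates are standard in the theory of U-statistics [17] and higher-order influence functions [16]. Lee and Barber [20] find a related effect in distribution-free inference on a regression function with discrete covariates.

**(3) Moment-matching lower bounds.** Hidden-direction constructions, and correlation bounds of the kind in Lemma A5, come from [18]. Their version with conditional moments is used for regression in [19]. Those constructions give statistical query lower bounds relative to a reference law with no signal. Lemma A6 applies to all tests and compares two laws that both contain a detectable signal. Its comparison of spherical and Gaussian projections goes back to [23].
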